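\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,geometry,sectsty}
\usepackage[authoryear,round]{natbib}
\sectionfont{\centering}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\var}{var}
\newcommand{\se}{\mathrm{se}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\SSR}{\mathrm{SSR}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}

\begin{document}

\title{\bf Forward Deviations and Finite Sample Valid, Efficient Inference in Dynamic Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals for panel regressions with fixed effects and predetermined regressors rest on large sample approximations. These can fail when instruments are many or weak, or when the number of periods ($T$) is not small relative to the number of individuals ($n$). This paper shows that no approximation is needed if each individual's errors are i.i.d.\ over time, with an unknown distribution that may differ across individuals. It gives an exactly chi-square statistic for any number of instruments, and a confidence interval with at least nominal coverage for every $n$, every $T$, and every feedback process. Under moment, stability, and identification conditions, the same interval is asymptotically as short as any valid interval, up to a factor arbitrarily close to one, however $n$ and $T$ increase. An associated estimator attains the semiparametric bound when $T$ is fixed. When $T\to\infty$, no matter how slowly, it attains the bound that would apply if all $n$ error densities were known up to location.
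\end{abstract}

\newpage

\section{Introduction}

\citet{Phillips} studied generalized method of moments (GMM) estimators that remove fixed effects with the forward orthogonal deviations (FOD) of \citet{ABover}. With all available instruments, such estimators are asymptotically biased when $T/n\to c>0$ \citep{AA}. Phillips showed that the bias vanishes, whatever happens to $T/n$, if the number of instruments per period is $O(T^{\gamma})$ with $\gamma<1/2$. The motive for that result is the reliability of confidence intervals. In his experiments, a nominal 95 percent interval based on all instruments covers as seldom as 51.8 percent of the time.

Absence of bias does not by itself deliver a reliable interval, and Phillips's normal approximation is a sequential limit. Nor does it say how much precision must be given up for reliability. The underlying question is whether one interval can be valid for all $n$ and $T$ and also be efficient however they increase. This paper shows that it can, provided each individual's error distribution does not change over time.

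Several literatures address parts of the question. \citet{ALZ} construct intervals for dynamic panels that are robust to initial conditions and weak identification. Their errors are more general than those considered here, but their guarantee is asymptotic, $T$ is fixed, and their intervals for regression coefficients are conservative. Exact methods are available for fixed regressors with exchangeable errors \citep{LB}, and for first-order autoregressions with exogenous regressors and a known error distribution up to scale \citep{DK}. Closest in spirit are the sign and signed-rank tests of \citet{CD}, which allow feedback in a single time series and handle one unknown intercept by a bounds procedure. As for efficiency, adaptation to one unknown error density is classical \citep{Bickel,Kreiss}. For dynamic panels, \citet{HK} obtain the large-$T$ bound under normality, and \citet{PSS} study semiparametric efficiency with random effects. \citet{BDG} characterize feedback-robust moments and fixed-$T$ efficiency bounds in likelihood models with finite-dimensional individual effects.

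The results here come from one observation. Reveal each individual's errors, but not their order. The current error is then a uniform draw from those not yet used, even though the regressors respond to past errors. The forward deviation of \emph{any} function of the errors is therefore a martingale difference with a \emph{known} conditional distribution. The function may even be estimated from the same individual's errors.

This gives an exactly chi-square statistic for any number of instruments (Theorem~\ref{t:chi}), and it accounts for every bounded moment restriction in the model (Theorem~\ref{t:all}). The main result is in Theorems~\ref{t:valid}--\ref{t:lower}. A single nonrandomized interval is valid in finite samples and, up to an arbitrarily small margin, asymptotically shortest. When $T\to\infty$, the procedure estimates $n$ nonparametric score functions from $T$ observations each. Yet it has no incidental parameter bias, loses no efficiency, and needs no condition linking $n$ and $T$. To my knowledge, neither finite sample validity in this generality nor adaptation to individual-specific densities has been obtained before.

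\section{Forward Deviations}

\subsection{The model and transformation}

The regression is
\[
y_{it}=x_{it}'\beta+e_{it},\qquad e_{it}=\eta_i+v_{it}\qquad(t=1,\dots,T,\ i=1,\dots,n),
\]
with $\beta\in\mathbb R^K$, $n\ge1$, and $T\ge2$. The regressors may include lags of $y_{it}$. Set $N:=nT$, $e_{it}(b):=y_{it}-x_{it}'b$, and $w_{it}:=(x_{i1},\dots,x_{it},y_{i1},\dots,y_{i,t-1})$. The finite sample results use two conditions:
\begin{itemize}
\item[A1:] individuals are independent; and
\item[A2:] for every $i$ and $t$, $(e_{it},\dots,e_{iT})$ is exchangeable conditional on $w_{it}$.
\end{itemize}

Assumption A2 holds if the errors are i.i.d.\ over time given a latent variable, and $x_{it}$ is any function of that variable and past outcomes. Each individual may have its own error distribution and its own feedback rule. Moments need not exist. Unit roots, explosive roots, and arbitrary initial conditions are allowed, and $\beta$ need not be identified.

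On the other hand, A2 rules out error variances that change over time or respond to past shocks, which Phillips's bias bound permits. Some strengthening of a conditional mean restriction is unavoidable, because mean restrictions alone do not support finite sample inference \citep{BS}.

Let $\av_t$ and $\var_t$ denote the mean and variance over $s=t,\dots,T$, with divisor $T-t+1$. The \emph{forward deviation} of a function $g$ is
\[
D_{it}g:=g(e_{it})-\av_t g(e_{is}).
\]
When a candidate $b$ is being examined, $e_{is}(b)$ replaces $e_{is}$. For $g(u)=u$ we get $D_{it}g=c_t\ddot e_{it}$, where $c_t^2:=(T-t)/(T-t+1)$ and
\[
\ddot e_{it}:=c_t\Big(e_{it}-\frac1{T-t}\sum_{s>t}e_{is}\Big)\qquad(t<T)
\]
is the usual FOD transformation. Define $\ddot x_{it}$ likewise. Let $O_i$ be the order statistics of $e_{i1},\dots,e_{iT}$, and put $\cG_{it}:=\sigma(w_{it},O_i)$ and $\cG_{it}^+:=\sigma(w_{it},O_i,e_{it})$. Note that $\cG_{it}\subset\cG^+_{it}\subset\cG_{i,t+1}$.

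\begin{lemma}\label{l:urn}
A2 holds if and only if, for every $i$ and $t$, the distribution of $e_{it}$ given $\cG_{it}$ is that of a uniform draw from the multiset $\{e_{it},\dots,e_{iT}\}$.
\end{lemma}

Thus $D_{it}g$ has conditional mean zero whenever $g$ is chosen on the basis of $w_{it}$ and $O_i$. Martingales for sampling without replacement are well known \citep{Serfling}. The point of the lemma is that feedback does not disturb them. All proofs are in the appendix.

\subsection{When there is no size distortion}

Let $Z_t$ be an $n\times q_t$ instrument matrix that depends on $w_{1t},\dots,w_{nt}$ and has rank $q_t$ with probability one.\footnote{For Theorem~\ref{t:chi}, presample values and external instruments may be added to the histories $w_{it}$, provided A2 continues to hold.} Set $P_t:=Z_t(Z_t'Z_t)^{-1}Z_t'$. Let $\Phi$ be the standard normal distribution function, and draw independent uniform variables $U_{it}$. Define the forward rank scores
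\[
\xi_{it}(b):=\Phi^{-1}\Big(\av_t\big[1\{e_{is}(b)<e_{it}(b)\}+U_{it}1\{e_{is}(b)=e_{it}(b)\}\big]\Big),
\]
and stack them over $i$ in $\xi_t(b)$.

\begin{theorem}\label{t:chi}
Under A1 and A2, $\sum_{t<T}\xi_t(\beta)'P_t\xi_t(\beta)$ has exactly the chi-square distribution with $\sum_{t<T}q_t$ degrees of freedom.
\end{theorem}

This is an \citet{AR} statistic whose null distribution is unaffected by the strength of the instruments, their number, or $T/n$. It builds on the classical independence of sequential ranks \citep{BN}.

The next result shows that nothing is lost by confining attention to forward deviations.

\begin{theorem}\label{t:all}
Let $m$ be a bounded measurable function of one individual's regressors and errors. Then $E(m)=0$ under every distribution satisfying A2 if and only if $m=\sum_{t<T}D_{it}g_t$ for bounded measurable functions $g_t(u)=g_t(u;w_{it},O_i)$. The representation is necessary even if $E(m)=0$ is required only for i.i.d.\ errors and regressors that are deterministic functions of past errors.
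\end{theorem}

Theorem~\ref{t:all} is an explicit counterpart, for an unknown error distribution, of Theorem 2.1 in \citet{BDG}. A first difference illustrates it: $e_{it}-e_{i,t+1}=c_t^{-2}D_{it}g-D_{i,t+1}g$ with $g(u)=u$. Differencing thus mixes two successive martingale differences, whereas the FOD transformation isolates one.

\subsection{The interval and estimator}

Theorem~\ref{t:chi} gives a randomized joint confidence set, which is generally not efficient. We now construct an efficient interval for $a'\beta$, where $a\ne0$ is given. The first step is to choose $\mathbb R^K$-valued functions $g_{it}(u;b)$ and an information estimate $\widehat J(b)$.

Let $H$ be the reproducing kernel Hilbert space of the kernel $\exp(-\|u-\tilde u\|^2/2)$, and let $\phi$ be its feature map, so that $g(u)=\langle g,\phi(u)\rangle$ for $g\in H$. The same symbols are used whatever the dimension of $u$. A prime denotes a transpose or adjoint, and a single dot denotes a derivative in $u$.

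Put $\Lambda:=1+\ln T$, $\tau:=\lceil\sqrt T\rceil$, and $\widehat\mu_i:=\tau^{-1}\sum_{t\le\tau}x_{it}$. Define
\begin{align*}
\widehat x_{it}&:=(x_{it}-\widehat\mu_i)\,1\{\|x_{it}-\widehat\mu_i\|\le\Lambda\},\\
\widehat\psi_i(\cdot\,;b)&:=\arg\min_{g\in H}\ \frac1T\sum_{t=1}^T\big[g(e_{it}(b))^2-2\dot g(e_{it}(b))\big]+\frac{\|g\|^2}{\Lambda},\\
g^L_{it}(u;b)&:=1\{t\ge\tau\}\,\widehat x_{it}\,\widehat\psi_i(u;b).
\end{align*}
The function $\widehat\psi_i$ is a penalized score estimator in the manner of \citet{Cox}. It depends on the residuals only through their order statistics, a device familiar from adaptive rank tests \citep[see][]{HW}.

\emph{Long panels} ($T>\ln n$). Call the pair $(i,t)$ active if $t\ge\tau$. Set $g_{it}:=g_{it}^L$ and $\widehat J(b):=n^{-1}\sum_i\widehat J_i(b)$, where
\[
\widehat J_i(b):=\Big[\frac1T\sum_{t=1}^T\widehat\psi_i(e_{it}(b);b)^2\Big]\Big[\frac1\tau\sum_{t\le\tau}\widehat x_{it}\widehat x_{it}'\Big].
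\]

\emph{Short panels} ($T\le\ln n$). Call $(i,t)$ active if $i>n_0:=\lceil\sqrt n\rceil$. Let $o_i(b)$ have entries $T^{-1}\sum_t[\tanh e_{it}(b)]^j$, $j=1,\dots,T$. By Newton's identities this vector is equivalent to the order statistics, and it is smooth in $b$. Pad the $w_{it}$ with zeros to a common length, and define the following elements of $\mathbb R^K\oplus H$:
\[
r_{it}(u;b):=\big(T^{-1/2}g^L_{it}(u;b),\ \phi(t,w_{it},o_i(b),u)\big),\qquad \rho_i(b):=\sum_tD_{it}r_{it}.
\]
The first $n_0$ individuals are used to compute regularized GMM weights \citep[cf.][]{CF}:
\[
\widehat\Omega:=\frac1{n_0}\sum_{i\le n_0}\rho_i\rho_i',\qquad
\widehat G:=-\frac1{n_0\sqrt T}\sum_{i\le n_0}\frac{\partial\rho_i}{\partial b'},\qquad
\widehat\Gamma:=\Big(\widehat\Omega+\frac1{\ln n}\Big)^{-1}\widehat G.
\]
Set $g_{it}:=1\{i>n_0\}\sqrt T\,\widehat\Gamma'r_{it}$ and $\widehat J:=\widehat\Gamma'\widehat\Omega\widehat\Gamma$, all evaluated at $b$.

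In either case the estimating function is $M(b):=\sum_{i,t}D_{it}g_{it}$. Its distribution depends on the unknown feedback, so it cannot be tabulated by permuting residuals. It can, however, be calibrated one observation at a time.

Fix $\alpha\in(0,1)$ and any $\kappa>\kappa_\alpha:=\Phi^{-1}(1-\alpha/2)$. With $\zeta$ standard normal, let
\[
R(S,V):=\epsilon+\Pr\Big(\big|S+\sqrt{1+2\epsilon-\min(V,1+\epsilon)}\,\zeta\big|>\frac{\kappa+\kappa_\alpha}2\Big).
\]
Choose $\epsilon\in(0,\alpha)$ so small that
\begin{equation}\label{eps}
R(\kappa,1)/R(0,0)>1/(\alpha-\epsilon).
\end{equation}
This is possible because, as $\epsilon\to0$, $R(\kappa,1)$ tends to one and $R(0,0)$ tends to a number below $\alpha$. For example, $\alpha=0.05$, $\kappa=2$, and $\epsilon=10^{-5}$ satisfy \eqref{eps}.

Put $\theta:=\widehat J^{-1}a/(Na'\widehat J^{-1}a)^{1/2}$, or $\theta:=0$ if $\widehat J$ is singular. Order the active pairs by $t$ and then by $i$. Starting from $S_0=V_0=0$, define for the $k$th active pair $(i,t)$
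\begin{gather*}
d_{k,s}:=\theta'\Big[g_{it}(e_{is}(b);b)-\frac1{T-t+1}\sum_{j\ge t}g_{it}(e_{ij}(b);b)\Big]\qquad(s=t,\dots,T),\\
S_k:=S_{k-1}+d_{k,t},\qquad V_k:=V_{k-1}+\av_t d_{k,s}^2 .
\end{gather*}
Thus $d_{k,s}$ is the increment that would have occurred had the $s$th residual been drawn. The test statistic is
\[
\cE(b):=\prod_k\frac{R(S_k,V_k)}{\av_tR(S_{k-1}+d_{k,s},V_k)}.
\]
Tracking the conditional rejection probability of a normal test is an idea from sequential analysis \citep{LSH,KvM}. Here the denominators correct exactly for the error in the normal approximation.

A preliminary linear FOD step removes distant values of $b$. Let $z_{it}$ be a vector of functions of $w_{it}$, of fixed dimension, with $\|z_{it}\|\le1$. Its first $K$ entries are $1\{t\ge\tau\}\widehat x_{it}/(2+2\|\widehat x_{it}\|)$, and any others are the researcher's choice. Set
\[
\cL(b):=\sum_{i}\sum_{t<T}z_{it}\ddot e_{it}(b),\qquad \SSR(b):=\sum_i\sum_{t<T}\ddot e_{it}(b)^2 .
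\]
The confidence interval $\CI$ is the convex hull of
\[
\big\{a'b:\ \|\cL(b)\|^2\le\SSR(b)/\epsilon,\ \ \cE(b)<1/(\alpha-\epsilon)\big\}.
\]
Combining a preliminary set with an efficient test follows \citet{BB} and \citet{CZ}. For a point estimate, let $\widetilde\beta$ minimize $\|\cL(b)\|$ and set
\[
\widehat\beta:=\widetilde\beta+[N\widehat J(\widetilde\beta)]^{-1}M(\widetilde\beta).
\]

\begin{theorem}\label{t:valid}
Under A1 and A2, $\Pr(a'\beta\in\CI)\ge1-\alpha$ for every $n\ge1$ and $T\ge2$.
\end{theorem}

\subsection{A joint limit result}

Statements about length need more structure. Assume
\begin{itemize}
\item[A3:] the $(\omega_i,e_{i1},e_{i2},\dots)$ are i.i.d.\ across $i$, with a distribution that does not depend on $n$ or $T$, and $E(v_{it}^2)<\infty$; given the latent variable $\omega_i$, the $e_{it}$ are i.i.d.\ with an absolutely continuous density $f_i$, score $\psi_i:=-\dot f_i/f_i$, and finite information $I_i:=\int\psi_i^2f_i$; and $x_{it}=X_t(\omega_i,y_{i1},\dots,y_{i,t-1})$ for fixed, unknown, measurable functions $X_t$; and
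\item[A4:] the variables $(1+I_i)\|x_{it}\|^2$, $t\ge1$, are uniformly integrable.
\end{itemize}
In addition, assume \emph{one} of the following:
\begin{itemize}
\item[A5:] $T\to\infty$, $n$ is arbitrary, and there are functions $\mu_i$ and $\Sigma_i>0$ of $\omega_i$ such that $T^{-1}\sum_tx_{it}\overset p\to\mu_i$ and $T^{-1}\sum_t(x_{it}-\mu_i)(x_{it}-\mu_i)'\overset p\to\Sigma_i$; or
\item[A6:] $T$ is fixed, $n\to\infty$, and $E(\sum_{t<T}z_{it}\ddot x_{it}')$ has rank $K$, with the same instrument functions used for all $i$ and $n$.
\end{itemize}

Assumption A3 implies A1 and A2. The variable $\omega_i$ collects the fixed effect, the initial conditions, the error density, and all outside shocks to the regressors. Assumption A4 is only slightly stronger than a bound on weighted second moments. Assumption A5 asks for laws of large numbers, but for no rate of convergence, mixing, or stationarity. It allows $n=1$, and it allows $n$ to grow faster than any given function of $T$. Assumption A6 is the usual rank condition.

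Put $\tilde x_{it}:=x_{it}-\mu_i$, with $\mu_i:=0$ under A6, and $\ell_i:=\sum_t\tilde x_{it}\psi_i(e_{it})$. Let $\cM$ be the space of sums of square-integrable forward deviations for one individual. By Lemma~\ref{l:urn}, the orthogonal projection onto $\cM$ is
\[
\Pi m=\sum_{t<T}\big[E(m\mid\cG_{it}^+)-E(m\mid\cG_{it})\big].
\]
The information per observation is
\[
J:=\frac1n\sum_{i=1}^nI_i\Sigma_i\quad\text{under A5},\qquad\quad
J:=\frac1TE\big[(\Pi\ell_i)(\Pi\ell_i)'\big]\quad\text{under A6}.
\]
Finally, set $\se:=(a'J^{-1}a/N)^{1/2}$.

\begin{theorem}\label{t:eff}
Assume A3, A4, and either A5 or A6. Then $J>0$, $\widehat J(\widetilde\beta)-J\overset p\to0$,
\[
(NJ)^{1/2}(\widehat\beta-\beta)\overset d\to \mathcal N(0,\mathbf I_K),
\]
and
\[
\Pr\Big(\CI\subset\big[a'\widehat\beta-\kappa\,\se,\ a'\widehat\beta+\kappa\,\se\big]\Big)\to1 .
\]
\end{theorem}

Recall that $\kappa$ can be any number above $\kappa_\alpha$. The last theorem shows that no valid interval does as well with a number below $\kappa_\alpha$.

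\begin{theorem}\label{t:lower}
Consider any interval for $a'\beta$ whose coverage is at least $1-\alpha$ under every distribution satisfying A1 and A2. Suppose that, under some distribution satisfying the conditions of Theorem~\ref{t:eff}, its length is at most $2\kappa_0\,\se$ with probability tending to one. Then $\kappa_0\ge\kappa_\alpha$.

Under A5, this remains true if the interval may use the $\omega_i$ and is required to be valid, given the $\omega_i$, only as $\beta$ and the intercepts vary, with the feedback rules and the shapes of all $n$ densities held fixed.
\end{theorem}

Every sequence with $nT\to\infty$ has a subsequence along which $T$ is fixed or $T\to\infty$. So the two cases cover all ways in which the sample can grow, and the researcher need not decide which applies. For fixed $T$, the space $\cM$ contains the square-integrable moments of \citet{ABond} and the quadratic moments that \citet{AS} derive from homoskedastic, uncorrelated errors. For large $T$, ignorance of the densities and the feedback costs nothing asymptotically.

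The reason $T/n$ plays no role is as follows. The error made in estimating individual $i$'s score contribution has variance $o(T)$, possibly at a very slow rate. If it had a nonzero mean, adding enough individuals would make that mean dominate. By Lemma~\ref{l:urn}, its mean is exactly zero.

\section{Illustrations}

\subsection{Confidence intervals}

All 36 designs in \citet{Phillips} satisfy A1 and A2. With $n=200$, $T=20$, and all available instruments, there are 399 moment restrictions. In his weak instrument designs, the reported coverage of the resulting 95 percent GMM interval for the autoregressive coefficient ranges from 51.8 to 82.7 percent. With the same instruments, the statistic in Theorem~\ref{t:chi} is exactly $\chi^2_{399}$ in every design. By Theorem~\ref{t:valid}, the coverage of $\CI$ is at least 95 percent in every design.

\subsection{Relative precision}

Consider $y_{it}=\beta y_{i,t-1}+\eta_i+v_{it}$ with $|\beta|<1$. Suppose A3 holds, the errors have conditional mean zero and variance $\sigma_i^2$, and $E[(1+I_i)(y_{i0}^2+\eta_i^2+\sigma_i^2)]<\infty$. Then A4 holds, because $y_{it}^2$ is at most a constant times $y_{i0}^2+\eta_i^2+\sum_{j<t}|\beta|^jv_{i,t-j}^2$. If $T\to\infty$, the ergodic theorem gives A5 with $\Sigma_i=\sigma_i^2/(1-\beta^2)$. Hence
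\[
J^{-1}=\frac{1-\beta^2}{n^{-1}\sum_iI_i\sigma_i^2}.
\]
The benchmark variance in \citet{AA} and \citet{HK} is $1-\beta^2$. Since $I_i\sigma_i^2\ge1$, with equality only under normality, $\widehat\beta$ is never less precise asymptotically. The value of $I_i\sigma_i^2$ is $1.25$ for $t_5$ errors, and it is $2$ for $t_3$ or Laplace errors. In the last two cases the variance is halved.

\section{Conclusion}

Forward deviations do more than remove fixed effects without large sample bias. When errors are exchangeable over time, they remove each individual's entire error distribution, exactly and under arbitrary feedback. This makes it possible to have finite sample validity and asymptotic efficiency together, with no restriction on the relative sizes of $n$ and $T$.

Three qualifications apply. Coverage holds uniformly over the model, but the efficiency results are for a given distribution and, when $T\to\infty$, exclude unit roots. Time dummies may be among the regressors in Theorems~\ref{t:chi} and~\ref{t:valid}, but Theorem~\ref{t:eff} covers them only for fixed $T$. Finally, the tuning constants were chosen to keep the proofs short. They do not affect validity, but they will affect length in small samples, which has not been studied by simulation here.

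\section*{Appendix: Proofs}

The index $i$ is dropped when only one individual is involved, and $C$ is a generic constant. Two facts about the Gaussian kernel are used. The feature map and its directional derivatives of each order are bounded, with bounds free of the dimension. Also, $H$ is dense in $L^2$ of every finite Borel measure \citep[Theorem 4.63]{SC}.

\subsection*{Lemma \ref{l:urn} proof}

The history $w_t$ determines $e_1,\dots,e_{t-1}$. So $\cG_t$ is generated by $w_t$ and the multiset $\{e_t,\dots,e_T\}$. An exchangeable vector is uniformly ordered given its multiset, which proves necessity. Conversely, apply the stated property at $t,t+1,\dots,T$ and condition successively. Given $\cG_t$, the vector $(e_t,\dots,e_T)$ is then a sample without replacement from the multiset. It is therefore exchangeable given $\cG_t$, and hence given $w_t$.

\subsection*{Theorem \ref{t:chi} proof}

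Condition on $\cG_{1t},\dots,\cG_{nt}$ and the $U_{js}$ with $s<t$. This fixes $P_s$ for $s\le t$ and $\xi_s(\beta)$ for $s<t$. By Lemma~\ref{l:urn}, $\Phi(\xi_{it}(\beta))$ is the randomized probability integral transform of $e_{it}$, so it is conditionally uniform. By A1, $\xi_t(\beta)$ is conditionally $\mathcal N(0,\mathbf I_n)$. The $t$th summand is therefore $\chi^2_{q_t}$ and is independent of the earlier summands.

\subsection*{Theorem \ref{t:all} proof}

Sufficiency follows from Lemma~\ref{l:urn}. For necessity, fix a rule that determines each $x_t$ from $e_1,\dots,e_{t-1}$, and let the errors be i.i.d.\ on a finite set. Then $E(m)$ is a homogeneous polynomial in the point masses that vanishes on the simplex, so its coefficients vanish \citep[the argument of][]{Halmos}. Thus, for every rule and every multiset $O$, $m$ has mean zero when the errors are a random ordering of $O$.

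Let $g_t(u;w_t,O)$ be the mean of $m$ when the history is $w_t$, $e_t=u$, the remaining errors are randomly ordered, and all later regressors are zero. Set it to zero if $u$ is not among the unused errors. Write $\bar g_t:=\av_tg_t(e_s)$. Then $\bar g_1=0$ and $g_T(e_T)=m$.

Take a rule that produces $w_{t+1}$ after the errors $e_1,\dots,e_t$ and sets all regressors after period $t+1$ to zero. Change it only by setting $x_{t+1}=0$ after those particular errors. Both rules give mean zero, and the initial segment $e_1,\dots,e_t$ has positive probability. Hence $\bar g_{t+1}=g_t(e_t)$. The sum $\sum_{t\le T}[g_t(e_t)-\bar g_t]$ now telescopes to $m$, and its last term is zero.

\subsection*{Theorem \ref{t:valid} proof}

Set $b=\beta$. Let $\mathcal F_k$ be generated by all the $O_j$, the histories of the first $k$ active pairs, the errors of the first $k-1$ active pairs, and the training data. The training data are all the $w_{j\tau}$ in a long panel, and all data on individuals $j\le n_0$ in a short panel.

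If $(i,t)$ is the $k$th active pair, then $\theta$, $g_{it}$, $S_{k-1}$, $V_k$, and the $k$th denominator of $\cE$ are $\mathcal F_k$-measurable. Moreover, $\mathcal F_k$ is generated by $\cG_{it}$ and data on other individuals. By A1 and Lemma~\ref{l:urn}, the $k$th denominator equals $E[R(S_k,V_k)\mid\mathcal F_k]$. Hence $E[\cE(\beta)]=1$, and Markov's inequality gives $\Pr(\cE(\beta)\ge1/(\alpha-\epsilon))\le\alpha-\epsilon$.

Because the FOD transformation is orthonormal and annihilates constants, $\SSR(\beta)$ is the within-individual sum of squares of the errors. It is thus a function of $O_1,\dots,O_n$. Given these, the $z_{it}\ddot e_{it}$ are bounded and orthogonal, by A1 and Lemma~\ref{l:urn}. So
\begin{equation}\label{cheb}
E\big(\|\cL(\beta)\|^2\mid O_1,\dots,O_n\big)\le\SSR(\beta),
\end{equation}
and $\Pr(\|\cL(\beta)\|^2>\SSR(\beta)/\epsilon)\le\epsilon$. Adding the two probabilities completes the proof.

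\subsection*{Theorem \ref{t:eff} proof}

The proof uses four lemmas. Let $\nu$ be the product of the law of $\omega$ and Lebesgue measure on $\mathbb R^T$. Let $\mathbb P_\delta$ be the law of $(\omega,y_1,\dots,y_T)$ with $\nu$-density
\[
p_\delta:=\prod_tf(y_t-x_t'\beta-\tilde x_t'\delta),\qquad x_t=X_t(\omega,y_1,\dots,y_{t-1}).
\]
This is the model with coefficient $\beta+\delta$ and intercept $\eta-\mu'\delta$. It satisfies A2 at $\beta+\delta$, both unconditionally and given $\omega$.

\begin{alemma}\label{l:info}
For each $T$, $p_\delta$ is differentiable in quadratic mean at $\delta=0$ with score $\ell$. Suppose $m(b)$ is a uniformly bounded sum of forward deviations at $b$, with a continuous derivative in $b$ that is dominated by an integrable variable. Then $-E[\partial m(\beta)/\partial b']=E[m(\beta)(\Pi\ell)']$.
\end{alemma}

\noindent\emph{Proof}: The function $\sqrt f$ has the square-integrable derivative $-\psi\sqrt f/2$. Hence
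\begin{equation}\label{dqm}
\int\Big(\sqrt{f(u-\vartheta)}-\sqrt{f(u)}-\tfrac12\vartheta\psi(u)\sqrt{f(u)}\Big)^2du\le\vartheta^2I\,\varepsilon_f(|\vartheta|),
\end{equation}
where $\varepsilon_f\le1$ is nondecreasing and tends to zero at zero. By A4 and dominated convergence, each factor of $\sqrt{p_\delta}$ is differentiable in mean square when its history is drawn from $\mathbb P_0$. For every history, that factor has unit norm in $L^2(dy_t)$ and is continuous in $\delta$ in that norm. The product rule and induction on $t$ give the first claim.

It follows that $\int|p_\delta-p_0-\delta'\ell p_0|\,d\nu=o(\|\delta\|)$. By Lemma~\ref{l:urn},
\[
0=\int m(\beta+\delta)(p_\delta-p_0)\,d\nu+E[m(\beta+\delta)-m(\beta)].
\]
The right side is $E[m(\beta)\ell'+\partial m(\beta)/\partial b']\delta+o(\|\delta\|)$. Since the coordinates of $m(\beta)$ are in $\cM$, $\ell$ may be replaced by $\Pi\ell$. \hfill$\square$

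\medskip
Write $\|X\|_*^2:=E[(1+I)\|X\|^2]$.

\begin{alemma}\label{l:reg}
Under A3--A5, the following tend to zero:
\begin{itemize}
\item[(a)] $E[(1+I)\|T^{-1}\sum_t\tilde x_t\tilde x_t'-\Sigma\|]$ and $\max_{t\le T}\|\widehat x_t-\tilde x_t\|_*$;
\item[(b)] $T^{-1}\sum_t\|\av_t\tilde x_s\|_*^2$ and $T^{-1}\sum_s\|\sum_{t\le s}\tilde x_t/(T-t+1)\|_*^2$;
\item[(c)] $\max_{t\le T}E[|\varepsilon_T|(\|\tilde x_t\|^2+\|\widehat x_t\|^2)]$, whenever $|\varepsilon_T|\le CI$ and $\varepsilon_T\to0$ almost surely.
\end{itemize}
\end{alemma}

\noindent\emph{Proof}: Averaging preserves uniform integrability. So A4 and A5 give the first claim in (a), as well as $\|\mu\|_*<\infty$ and
\begin{equation}\label{partial}
\max_{s\le T}\Big\|\sum_{t\le s}\tilde x_t\Big\|_*=o(T).
\end{equation}
In particular $\|\widehat\mu-\mu\|_*\to0$. The trimming event has probability $O(\Lambda^{-2})$ uniformly in $t$. Uniform integrability then gives the rest of (a), and also (c).

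For (b), fix $\gamma\in(0,1)$. By \eqref{partial} and summation by parts, the terms with outer index at most $(1-\gamma)T$ tend to zero uniformly. The other terms are bounded by $C$ in the first sum, and by $C[1+\ln(T/(T-s+1))]^2$ in the second. Their limiting contribution is at most $C\int_0^\gamma(1-\ln u)^2du$. Now let $\gamma\to0$. \hfill$\square$

\begin{alemma}\label{l:one}
Let $m_i(b):=\sum_tD_{it}g^L_{it}$ and $W_i(b):=T^{-1}\sum_t\var_tg_{it}^L(e_{is}(b);b)$. Under A3--A5:
\begin{itemize}
\item[(a)] $E[m_i(\beta)]=0$ and $E\|m_i(\beta)-\ell_i\|^2=o(T)$;
\item[(b)] $-T^{-1}\partial m_i(\beta)/\partial b'$, $W_i(\beta)$, and $\widehat J_i(\beta)$ converge to $I_i\Sigma_i$ in $L^1$;
\item[(c)] the suprema over $b$ of $\|T^{-1}\partial_b^2m_i\|$, $\|\partial_bW_i\|$, and $\|\partial_b\widehat J_i\|$ have expectations $O(\Lambda^C)$.
\end{itemize}
\end{alemma}

\noindent\emph{Proof}: At $b=\beta$ we have $\widehat\psi=(\widehat Q+1/\Lambda)^{-1}\widehat A$, where $\widehat Q:=T^{-1}\sum_t\phi(e_t)\phi(e_t)'$ and $\widehat A:=T^{-1}\sum_t\dot\phi(e_t)$. Let $Q$ and $A$ be their means given $\omega$, and put $\psi^\circ:=(Q+1/\Lambda)^{-1}A$. Both functions have $H$-norm at most $\Lambda$, and
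\[
(\widehat Q+1/\Lambda)(\widehat\psi-\psi^\circ)=\widehat A-A-(\widehat Q-Q)\psi^\circ.
\]
Therefore
\begin{equation}\label{ridge}
E\|\widehat\psi-\psi^\circ\|^2\le C\Lambda^4/T.
\end{equation}
The $H$-norm bounds the supremum of a function and of its derivative.

Integration by parts gives $\int\dot gf=\int g\psi f$ for $g\in H$. So $\psi^\circ$ minimizes $\int(g-\psi)^2f+\|g\|^2/\Lambda$. Comparison with $g=0$, and the density of $H$, give
\begin{equation}\label{approx}
\varepsilon_T:=\int(\psi^\circ-\psi)^2f\le I,\qquad \varepsilon_T\to0\ \text{almost surely}.
\end{equation}

(a) The mean is zero by Lemma~\ref{l:urn}. Write
\begin{align*}
m(\beta)-\ell={}&\sum_{t\ge\tau}\widehat x_tD_t(\widehat\psi-\psi^\circ)+\sum_{t\ge\tau}\widehat x_tD_t(\psi^\circ-\psi)\\
&+\sum_t\big(1\{t\ge\tau\}\widehat x_t-\tilde x_t\big)D_t\psi-\sum_s\psi(e_s)\sum_{t\le s}\frac{\tilde x_t}{T-t+1}.
\end{align*}
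The first three sums have orthogonal terms, by Lemma~\ref{l:urn} applied given $\omega$. The first has second moment $O(\Lambda^6)$, by \eqref{ridge}. If $g$ is determined by $\omega$, then $E[(D_tg)^2\mid\omega,w_t]\le\int g^2f$. So the second and third have second moments $o(T)$, by \eqref{approx}, Lemma~\ref{l:reg}(a,c), and $\tau=o(T)$. The fourth is a martingale in the filtration $\sigma(\omega,e_1,\dots,e_s)$. Its second moment is $o(T)$ by Lemma~\ref{l:reg}(b).

(b) Differentiation gives
\[
\frac{\partial m(\beta)}{\partial b'}=\sum_{t\ge\tau}\widehat x_t\Big\langle D_t\phi,\frac{\partial\widehat\psi}{\partial b'}\Big\rangle-\sum_{t\ge\tau}\widehat x_t\Big[\dot{\widehat\psi}(e_t)x_t'-\av_t\dot{\widehat\psi}(e_s)x_s'\Big].
\]
The martingale $\sum_{t\ge\tau}\widehat x_t\otimes D_t\phi$ has second moment at most $4\Lambda^2T$, and $\|\partial\widehat\psi/\partial b'\|\le C\Lambda^2T^{-1}\sum_t\|x_t\|$. By the Cauchy--Schwarz inequality, the first sum is $O(\Lambda^3\sqrt T)$ in $L^1$.

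In the second sum, replacing $\widehat\psi$ by $\psi^\circ$ costs $O(\Lambda^3\sqrt T)$ in $L^1$, by \eqref{ridge}. Let $\iota:=\int\dot\psi^\circ f=\int\psi^\circ\psi f$. The variables $(\dot\psi^\circ(e_s)-\iota)x_s$ are martingale differences with second moments $O(\Lambda^2)$, so their forward averages have $L^2$ norm $O(\Lambda/\sqrt{T-t+1})$. Replacing $\dot\psi^\circ$ by $\iota$ therefore costs $O(\Lambda^2\sqrt T)$. Thus $-T^{-1}\partial m(\beta)/\partial b'$ differs by $o(1)$ in $L^1$ from
\[
\iota\,T^{-1}\sum_{t\ge\tau}\widehat x_t(\tilde x_t-\av_t\tilde x_s)'.
\]
Since $|\iota-I|\le(I\varepsilon_T)^{1/2}$, Lemma~\ref{l:reg} shows that this converges to $I\Sigma$ in $L^1$.

Next, by \eqref{ridge} and the independence of the errors given $\omega$,
\begin{gather*}
E\big|\var_t\widehat\psi(e_s)-\var(\psi^\circ(e_1)\mid\omega)\big|\le\frac{C\Lambda^3}{\sqrt{T-t+1}},\\
E\Big|\frac1T\sum_t\widehat\psi(e_t)^2-\int(\psi^\circ)^2f\Big|\le\frac{C\Lambda^3}{\sqrt T}.
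\end{gather*}
Because $\|\widehat x_t\|\le\Lambda$, these replacements change $W_i(\beta)$ and $\widehat J_i(\beta)$ by $o(1)$ in $L^1$. By \eqref{approx}, both population quantities are at most $4I$ and tend to $I$. Lemma~\ref{l:reg}(a,c) finishes (b).

(c) The inverse defining $\widehat\psi$ has norm at most $\Lambda$ for every $b$. Hence, for $j=1,2$, the $j$th derivative of $\widehat\psi(e_s(b);b)$ in $b$ is bounded by $C\Lambda^{j+1}(\|x_s\|^j+T^{-1}\sum_t\|x_t\|^j)$. Now use $\|\widehat x_t\|\le\Lambda$, $|\widehat\psi|\le\Lambda$, and A4. \hfill$\square$

\medskip
Put $\Delta:=N^{-1/2}\sum_i\ell_i$ under A5 and $\Delta:=N^{-1/2}\sum_i\Pi\ell_i$ under A6. Also put $W(b):=N^{-1}\sum_{i,t}\var_tg_{it}(e_{is}(b);b)$.

\begin{alemma}\label{l:exp}
Under the conditions of Theorem~\ref{t:eff}, $J$ and $J^{-1}$ are $O_p(1)$, and $J^{-1/2}\Delta\overset d\to \mathcal N(0,\mathbf I_K)$. For each finite $L$, uniformly over $\|b-\beta\|\le L/\sqrt N$,
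\begin{gather*}
N^{-1/2}M(b)=\Delta-J\sqrt N(b-\beta)+o_p(1),\\
\widehat J(b)=J+o_p(1),\qquad W(b)=J+o_p(1),\qquad \sup_{i,t,u}\|g_{it}(u;b)\|=o_p(\sqrt N).
\end{gather*}
\end{alemma}

\noindent\emph{Proof}: Under A5, $J$ is an average of i.i.d.\ integrable positive definite matrices. So $J$ and $J^{-1}$ are almost surely bounded over $n$. Given the $\omega_i$, $\Delta$ is a martingale with conditional variance $N^{-1}\sum_{i,t}I_i\tilde x_{it}\tilde x_{it}'=J+o_p(1)$. Moreover,
\begin{multline*}
E\big[\|\tilde x_t\|^2\psi(e_t)^2\,1\{\|\tilde x_t\||\psi(e_t)|>c^2\}\big]\\
\le E\big[I\|\tilde x_t\|^21\{\|\tilde x_t\|>c\}\big]+E\Big[\|\tilde x_t\|^2\int_{|\psi|>c}\psi^2f\Big],
\end{multline*}
which tends to zero as $c\to\infty$, uniformly in $t$. Thus the $\|\tilde x_t\|^2\psi(e_t)^2$ are uniformly integrable, and the Lindeberg condition holds. A martingale array that satisfies the conditional Lindeberg condition, and whose conditional variance tends to one, is asymptotically standard normal \citep[Corollary 3.1]{HH}. This applies to $h'\Delta$ for any function $h$ of the $\omega_i$ with $h'Jh=1$.

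Under A6, apply Lemma~\ref{l:info} to $m=\sum_{t<T}c_t^{-1}z_tD_tg$ with $g(u)=j\tanh(u/j)$. As $j\to\infty$, $-E[\partial m/\partial b']$ tends to the matrix in A6. So $E[m(\Pi\ell)']$ has rank $K$ for large $j$, and $J>0$. The i.i.d.\ central limit theorem then applies to $\Delta$.

For the expansions it suffices to treat sequences of long panels and sequences of short panels separately.

\emph{Long panels.} Here $T\to\infty$ and $M=\sum_im_i$. The $m_i(\beta)-\ell_i$ are i.i.d.\ with mean zero. Hence, whatever $n$ is,
\[
E\big\|N^{-1/2}M(\beta)-\Delta\big\|^2=T^{-1}E\|m_1(\beta)-\ell_1\|^2\to0 .
\]
The $L^1$ limits in Lemma~\ref{l:one}(b) survive averaging over $i$. By Lemma~\ref{l:one}(c), the Taylor remainders are $O_p(\Lambda^C/\sqrt N)$. Finally, $\|g_{it}\|\le\Lambda^2$.

\emph{Short panels.} Here $n\to\infty$ and $T\le\ln n$. Let $\bar O$ and $\bar O_p$ suppress fixed powers of $\ln n$. The quantity $r_{it}(e_{is}(b);b)$ is bounded by $\bar O(1)$, and its $j$th derivative in $b$ is bounded by $\bar O(1)\sum_t\|x_{it}\|^j$ for $j=1,2$. Put
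\[
\ell^*:=\frac{\Pi\ell}{\sqrt T},\quad \Omega:=E[\rho(\beta)\rho(\beta)'],\quad G:=E[\rho(\beta)\ell^{*\prime}],\quad \Gamma:=\Big(\Omega+\frac1{\ln n}\Big)^{-1}G.
\]
Lemma~\ref{l:info} gives $E[\widehat G(\beta)]=G$, and Lemma~\ref{l:urn} gives $E[\sum_t\var_tr_t(e_s;\beta)]=\Omega$. Apply Chebyshev's inequality, using the Hilbert--Schmidt norm for operators, and then Taylor's theorem. Uniformly in the stated range of $b$, each of
\[
\widehat\Omega-\Omega,\qquad \widehat G-G,\qquad \frac1n\sum_{i>n_0}\sum_t\var_tr_{it}(e_{is}(b);b)-\Omega
\]
is $\bar O_p(n^{-1/4})$, and
\[
n^{-1/2}\sum_{i>n_0}\rho_i(b)=n^{-1/2}\sum_{i\le n}\rho_i(\beta)-G\sqrt N(b-\beta)+\bar O_p(n^{-1/4})=\bar O_p(1).
\]
As in \eqref{ridge}, $\widehat\Gamma-\Gamma=\bar O_p(n^{-1/4})$, and $\Gamma=\bar O(1)$. Consequently $\sup\|g_{it}\|=\bar O_p(1)$, both $\widehat J(b)$ and $W(b)$ equal $\Gamma'\Omega\Gamma+o_p(1)$, and
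\[
N^{-1/2}M(b)=n^{-1/2}\sum_{i\le n}\Gamma'\rho_i(\beta)-\Gamma'G\sqrt N(b-\beta)+o_p(1).
\]

Now $\Gamma$ minimizes $E\|\ell^*-\Gamma'\rho(\beta)\|^2+\|\Gamma\|^2/\ln n$. We show that the minimum tends to zero.

If $T$ is fixed, each coordinate of $\ell^*$ is a sum over $t$ of square-integrable functions of $(t,w_t,o(\beta),e_t)$ with mean zero given $\cG_t$. One element of $H$ approximates all of these functions in $L^2$, by density for the sum of the laws of their arguments. Applying $D_t$ subtracts a conditional mean, so it does not increase the approximation error. The penalty on any fixed element vanishes as $n\to\infty$.

If $T\to\infty$, compare with the $\Gamma$ that selects the first block of $\rho$, namely $m(\beta)/\sqrt T$. Its penalty is $K/\ln n$. The coordinates of $m(\beta)$ are in $\cM$, so
\[
E\|\Pi\ell-m(\beta)\|^2+E\|\ell-\Pi\ell\|^2=E\|\ell-m(\beta)\|^2=o(T).
\]

In both cases $E\|\Gamma'\rho(\beta)-\ell^*\|^2\to0$. So $\Gamma'G$ and $\Gamma'\Omega\Gamma$ equal $E(\ell^*\ell^{*\prime})+o(1)$. Also, $\Gamma'\rho_i(\beta)$ may be replaced by $\ell_i^*$ in the expansion, because both have mean zero. This finishes the case of fixed $T$. If $T\to\infty$, the last display allows $\ell_i^*$ to be replaced by $\ell_i/\sqrt T$, and $E(\ell\ell')/T$ and $J$ both tend to $E(I\Sigma)$. \hfill$\square$

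\medskip
We can now prove the theorem. Let $B:=N^{-1}\sum_{i}\sum_{t<T}z_{it}\ddot x_{it}'$. We first show that its smallest singular value is bounded away from zero in probability. Under A6 this follows from the law of large numbers. Under A5, note that $\ddot x_t=c_t^{-1}(\tilde x_t-\av_t\tilde x_s)$. By Lemma~\ref{l:reg}, the first $K$ rows of $B$ equal
\[
N^{-1}\sum_{i,t}\frac{\tilde x_{it}\tilde x_{it}'}{2+2\|\tilde x_{it}\|}+o_p(1).
\]
For each $c>0$, the smallest eigenvalue of the leading term is at least
\[
\frac1{2+2c}\Big[\lambda_{\min}\Big(\frac1n\sum_i\Sigma_i\Big)-\frac1N\sum_{i,t}\|\tilde x_{it}\|^21\{\|\tilde x_{it}\|>c\}+o_p(1)\Big].
\]
The first term in brackets is bounded away from zero in probability. The expectation of the second is uniformly small when $c$ is large. This proves the claim.

We have $\cL(b)=\cL(\beta)-NB(b-\beta)$. By \eqref{cheb}, $\cL(\beta)=O_p(\sqrt N)$. Also, $\SSR(b)^{1/2}\le O_p(\sqrt N)(1+\|b-\beta\|)$ uniformly in $b$. It follows that $\widetilde\beta-\beta=O_p(N^{-1/2})$ and
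\begin{equation}\label{local}
\sup\big\{\|b-\beta\|:\ \|\cL(b)\|^2\le\SSR(b)/\epsilon\big\}=O_p(N^{-1/2}).
\end{equation}
Lemma~\ref{l:exp} gives $\widehat J(\widetilde\beta)=J+o_p(1)$ and $\sqrt N(\widehat\beta-\beta)=J^{-1}\Delta+o_p(1)$. This proves the claims about the estimator.

Let $S(b)$ and $V(b)$ be the terminal values of $S_k$ and $V_k$, and let $\bar d(b):=\max_{k,s}|d_{k,s}|$. By Lemma~\ref{l:exp}, uniformly over $\|b-\beta\|\le L/\sqrt N$,
\[
S(b)=a'(\widehat\beta-b)/\se+o_p(1),\qquad V(b)=1+o_p(1),\qquad \bar d(b)=o_p(1).
\]
On $V\le1+\epsilon$, the function $R$ is at least $\epsilon$, has bounded derivatives of each order, and satisfies $R_V+R_{SS}/2=0$. Moreover, $\av_td_{k,s}=0$ and $\av_td_{k,s}^2=V_k-V_{k-1}$. So when $V(b)\le1+\epsilon$ and $\bar d\le1$, Taylor's theorem gives
\[
\big|\av_tR(S_{k-1}+d_{k,s},V_k)-R(S_{k-1},V_{k-1})\big|\le C\,\bar d\,(V_k-V_{k-1}),
\]
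with $C$ depending only on $\epsilon$. Take logarithms and sum over $k$. The result is
\[
\Big|\ln\cE(b)-\ln\frac{R(S(b),V(b))}{R(0,0)}\Big|\le C\,\bar d .
\]
The function $R(S,1)$ is increasing in $|S|$. Hence, by \eqref{eps}, with probability tending to one, $\cE(b)>1/(\alpha-\epsilon)$ for every $b$ in the stated range with $|a'(\widehat\beta-b)|\ge\kappa\,\se$. Since $L$ is arbitrary, \eqref{local} completes the proof.

\subsection*{Theorem \ref{t:lower} proof}

Put $h:=J^{-1}a/(a'J^{-1}a)^{1/2}$ and $\delta:=\vartheta h/\sqrt N$, so that $h'Jh=1$ and $a'\delta=\vartheta\,\se$. We first construct alternatives with coefficient $\beta+\delta$ under which the interval is valid. For each fixed $\vartheta$, their likelihood ratios will satisfy
\begin{equation}\label{lan}
\ln \mathrm{LR}(\vartheta)=\vartheta\varsigma\zeta_N-\vartheta^2\varsigma^2/2+o_p(1),\qquad\zeta_N\overset d\to \mathcal N(0,1),
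\end{equation}
with $\varsigma$ as close to one as desired.

\emph{Alternatives under A5.} Given the $\omega_i$, generate the individuals independently from $\mathbb P_\delta(\cdot\mid\omega_i)$. The interval is valid conditionally on the $\omega_i$ in both parts of the theorem. Because $h=O_p(1)$ is a function of the $\omega_i$, we may assume it is bounded when proving \eqref{lan}. Put
\[
\pi_{it}(u):=\sqrt{f_i(u-\tilde x_{it}'\delta)}-\sqrt{f_i(u)},\qquad Y_{it}:=\pi_{it}(e_{it})/\sqrt{f_i(e_{it})}.
\]
Then $\ln\mathrm{LR}=2\sum\ln(1+Y_{it})$, and $Y_{it}$ has conditional mean $-\frac12\int\pi_{it}^2$ given the $\omega_j$ and the past. By \eqref{dqm} and A4,
\[
\sum_{i,t}E\int\big(\pi_{it}-\tfrac12\tilde x_{it}'\delta\,\psi_i\sqrt{f_i}\big)^2\to0 .
\]
Combine this with the uniform integrability shown in Lemma~\ref{l:exp} and the weak law for uniformly integrable martingale differences. We obtain that $\max|Y_{it}|=o_p(1)$, that $\sum Y_{it}^2$ and $\sum\int\pi_{it}^2$ both equal $\vartheta^2/4+o_p(1)$, and that
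\[
2\sum Y_{it}=\vartheta h'\Delta-\vartheta^2/4+o_p(1).
\]
Expanding the logarithm gives \eqref{lan} with $\varsigma=1$ and $\zeta_N=h'\Delta$.

\emph{Alternatives under A6.} Let $\chi$ be a bounded $\mathbb R^K$-valued function of $(\omega,y)$ that is close to $\ell$ in $L^2(\mathbb P_0)$. Let $E_\delta$ and $\Pi_\delta$ be the expectation and projection under $\mathbb P_\delta$, with residuals evaluated at $\beta+\delta$. Put
\[
\chi_\delta:=\chi-E_\delta\chi-\Pi_\delta\chi,\qquad p^*_\delta:=(1-\delta'\chi_\delta)p_\delta .
\]
The $\chi_\delta$ can be chosen uniformly bounded, so $p_\delta^*$ is a density for small $\delta$. Under $\mathbb P_\delta$, $\chi_\delta$ is orthogonal to every bounded forward deviation at $\beta+\delta$. All of these therefore have mean zero under $p_\delta^*$. By Lemma~\ref{l:urn}, $p^*_\delta$ satisfies A2 with coefficient $\beta+\delta$.

We claim that $\chi_\delta\to\chi_0$ in $\mathbb P_0$-probability. It suffices to treat one coordinate of $\chi$ and one $t$. The map
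\[
\Psi_\delta(\omega,y):=\big(\omega,y_1,\dots,y_{t-1},e_t(\beta+\delta),\dots,e_T(\beta+\delta)\big)
\]
is a triangular bijection that preserves $\nu$, and it is pointwise continuous in $\delta$. So composition with $\Psi_\delta$ is an invertible isometry of $L^1(\nu)$. These isometries converge strongly as $\delta\to0$. Indeed, Scheff\'e's lemma gives convergence for integrable functions that are continuous in $y$, and such functions are dense. The inverse isometries then converge strongly as well.

Let $\bar p_\delta:=p_\delta\circ\Psi_\delta^{-1}$ and $\bar q_\delta:=(\chi p_\delta)\circ\Psi_\delta^{-1}$. Then $\bar p_\delta\to\bar p_0$ and $\bar q_\delta\to\bar q_0$ in $L^1(\nu)$. In the new coordinates, neither $\cG_t$ nor $\cG_t^+$ depends on $\delta$. Let $\bar\chi_\delta$ be the conditional expectation of $\chi$ given either one, in these coordinates. Integrating against the sign of $\bar\chi_\delta-\bar\chi_0$ gives
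\[
\int|\bar\chi_\delta-\bar\chi_0|\,\bar p_0\,d\nu\le\sup|\chi|\int|\bar p_\delta-\bar p_0|\,d\nu+\int|\bar q_\delta-\bar q_0|\,d\nu\to0 .
\]
Thus $\bar\chi_\delta\bar p_\delta\to\bar\chi_0\bar p_0$ in $L^1(\nu)$. Transform back and use $p_\delta\to p_0$ in $L^1(\nu)$. Each conditional expectation in $\Pi_\delta\chi$ then converges in $L^1(\mathbb P_0)$, which proves the claim.

By the claim and Lemma~\ref{l:info}, $p_\delta^*$ is differentiable in quadratic mean with score $\ell-\chi_0$. This score is no farther from $\Pi\ell$ in $L^2$ than $\chi$ is from $\ell$. For i.i.d.\ samples, differentiability in quadratic mean implies local asymptotic normality \citep[Theorem 7.2]{vdV}. So \eqref{lan} holds with $\varsigma^2=E[h'(\ell-\chi_0)]^2/T$, which can be made arbitrarily close to $h'Jh=1$.

\emph{The bound.} Fix $\kappa_1>\kappa_0$ and a positive integer $p$. Take $\vartheta_j:=2j\kappa_1$ for $j=0,\dots,p$. By \eqref{lan}, the limits of the $\mathrm{LR}(\vartheta_j)$ have mean one. Hence these likelihood ratios are asymptotically uniformly integrable, and the singular parts of the alternatives have vanishing mass.

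An interval of length at most $2\kappa_0\,\se$ contains at most one of the points $a'\beta+\vartheta_j\,\se$. Summing the coverage probabilities under the $p+1$ alternatives therefore gives
\begin{align*}
(p+1)(1-\alpha)&\le\lim E\Big[\max_j\mathrm{LR}(\vartheta_j)\Big]\\
&=\int\max_j\dot\Phi(u-\vartheta_j\varsigma)\,du=1+p\,[2\Phi(\kappa_1\varsigma)-1].
\end{align*}
Let $p\to\infty$, then $\varsigma\to1$, and then $\kappa_1\downarrow\kappa_0$. We obtain $2\Phi(\kappa_0)-1\ge1-\alpha$, that is, $\kappa_0\ge\kappa_\alpha$.

\end{document}
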